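# Singular Values of a Matrix Product in One Pass: Nearly Tight Space Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Two matrices $A,B\in\mathbb R^{d\times n}$ arrive as a stream, and we want the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A^TB$. These numbers govern low-rank approximation of the product, since $\sigma_{r+1}$ is the smallest spectral-norm error attainable with rank $r$. They tell us whether a co-occurrence or cross-covariance matrix is nearly of low rank, and which rank to use. Unlike the low-rank factors, they can be estimated with memory that depends only logarithmically on $n$ and $d$.

The stream consists of integer updates to single entries, in arbitrary order. The number and size of the updates are at most $\mathrm{poly}(nd)$. *Space* is the number of bits kept while the stream is read. Read-only random bits are free, and the computation after the last pass is not charged.

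Bhojanapalli, Jain and Sanghavi [3] approximate $A^TB$ in two passes. Wu [16] removed the second pass with a Gaussian sketch of about $\rho/\epsilon^2$ rows, where $\rho$ bounds the stable ranks $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$; see also [17]. By [7], this sketch determines every $\sigma_i$ to within $\epsilon\|A\|\|B\|$. Sketching the other side as well, as Andoni and Nguyen [1] do for one matrix, leaves $O(\rho^2/\epsilon^4)$ numbers. We know of no better earlier bound. For the eigenvalues of one symmetric matrix $M$ with error $\epsilon\|M\|_F$, the exponent 4 is optimal among bilinear sketches [13]. For our problem, the known lower bounds are $\Omega(1/\epsilon^2)$ bits, from a single inner product [5], and $\Omega(\rho^2/\epsilon^2)$ measurements for linear sketches, from the case $A=B$ [11].

We show that the correct exponent is neither 2 nor 4. In large enough dimensions, the one-pass space complexity is $\rho^2/\epsilon^{5/2}$ up to logarithmic factors. The lower bound holds for all randomized algorithms, even those that report only $\sigma_1$. With two passes, $\rho^2/\epsilon^2$ suffices up to logarithmic factors, so giving up the second pass has a polynomial cost. Section 2 explains the exponent, Section 3 states the theorems, and Section 4 proves them.

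## 2 Key Idea

We measure error as in [7]. Write $\|X\|$ for the spectral norm and $\|X\|_{(q)}=\max\{\|X\|,\|X\|_F/\sqrt q\}$.

**Definition 1.** *Let $\rho\ge1$ be an integer and $0<\epsilon<1/2$. An algorithm solves $\mathrm{SV}(\rho,\epsilon)$ if, on every input, with probability at least $2/3$ it outputs numbers $\hat\sigma_i$ (zero unless listed) such that*
$$\max_i|\hat\sigma_i-\sigma_i(A^TB)|\le\epsilon\|A\|_{(\rho)}\|B\|_{(\rho)}.$$

If both stable ranks are at most $\rho$, the error is $\epsilon\|A\|\|B\|$. For $\rho=1$ and arbitrary matrices, it is $\epsilon\|A\|_F\|B\|_F$.

For intuition, take $\rho=1$ and consider singular values of order $\epsilon$. Gaussian sketches reduce $A$ and $B$ to size $\epsilon^{-2}\times\epsilon^{-1}$. We keep only $\epsilon^{-5/2}$ random measurements of each reduced matrix, which give an unbiased but noisy copy. The singular values of the noisy product are biased, because noise enters them quadratically. However, the harmful noise lies in about $\epsilon^{-1/2}$ rows and columns. In a Schur complement these appear once on each side of a resolvent, and using an independent copy on each side removes the bias. Independent sketches are used in a similar way for Schatten norms [4] and for quadratic forms [9].

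For the lower bound, let $B$ arrive first. The matrix $A$ can then select any combination of $\epsilon^{-2}$ rows of $B$, each of dimension $1/\epsilon$. It can also make $\sigma_1$ depend on a quadratic form in the selected vector. Evaluating an unknown quadratic form in dimension $m$ takes about $\sqrt m$ bits of one-way communication [8, 9], which suggests $\epsilon^{-2}\cdot\epsilon^{-1/2}$. To gain the factor $\rho^2$, we replace the value of the form by a hidden orthogonal matrix. A transport inequality bounds how much a short message reveals about it.

## 3 Main Result

The notation $\tilde O$ hides powers of $\log(nd\rho/\epsilon)$.

**Theorem 1.** *$\mathrm{SV}(\rho,\epsilon)$ can be solved in one pass by a linear sketch occupying $\tilde O(\rho^2/\epsilon^{5/2})$ bits.*

**Theorem 2.** *There are constants $\epsilon_0,C>0$ such that, if $\epsilon\le\epsilon_0$ and $n,d\ge C\rho/\epsilon^2$, every one-pass algorithm for $\mathrm{SV}(\rho,\epsilon)$ uses $\Omega(\rho^2/\epsilon^{5/2})$ bits. This holds even if only $\sigma_1$ is required, each entry arrives once, and both stable ranks are at most $\max\{\rho,2\}$.*

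**Theorem 3.** *$\mathrm{SV}(\rho,\epsilon)$ can be solved in two passes with $\tilde O(\rho^2/\epsilon^2)$ bits.*

The $\Omega(1/\epsilon^2)$ bound of [5] holds for any constant number of passes. So for error $\epsilon\|A\|_F\|B\|_F$ in large dimensions, the optimal space is $\epsilon^{-5/2}$ with one pass and $\epsilon^{-2}$ with any larger constant number of passes, up to logarithmic factors.

## 4 Proof

### 4.1 Three lemmas

We write $a\lesssim b$ for $a=O(b)$. For a matrix, put $|X|=\|X\|_{(\rho)}$, so that $|XY|\le|X|\,\|Y\|$. Let $n_+(X)$ be the number of positive eigenvalues of a symmetric matrix, and let
$$\mathrm{Sym}(X)=\frac{X+X^T}2,\qquad \mathrm{dil}(M)=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad N_M(x)=\#\{i:\sigma_i(M)>x\}.$$
Thus $N_M(x)=n_+(\mathrm{dil}(M)-xI)$ for $x>0$. A *Gaussian sketch with $k$ rows* has independent $N(0,1/k)$ entries.

For the upper bounds, error $O(\epsilon)$ suffices, and we may take $\epsilon$ small. We may also assume $\rho\ge C\log(1/\epsilon)$, since increasing $\rho$ strengthens the guarantee. An event is *likely* if it fails with probability $O(e^{-\rho})$, given the earlier random choices. We use $O(\epsilon^{-1}\log^2(1/\epsilon))$ such events, so all of them hold together with probability at least $0.9$.

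**Lemma 1.** *Fix matrices $P,Q$ and numbers $\lambda>0$ and $\rho\le q\le k$. Let $G$ be a standard Gaussian matrix and $\Pi$ a Gaussian sketch with $k$ rows. The following are likely.*

*(a) $\|PGQ\|\lesssim\sqrt\rho\,(\|P\|\,|Q|+|P|\,\|Q\|)$ and $|PGQ|\lesssim\sqrt\rho\,|P|\,|Q|$.*

*(b) $\|P^T\Pi^T\Pi Q-P^TQ\|\lesssim\sqrt{q/k}\,\|P\|_{(q)}\|Q\|_{(q)}$ and $\|\Pi P\|_F=\|P\|_F+O(\sqrt{\rho/k}\,\|P\|)$.*

*(c) If $\sum_i\frac{\sigma_i(P)^2}{\sigma_i(P)^2+\lambda^2}\le q$, then $\pm(P^T\Pi^T\Pi P-P^TP)\preceq C\sqrt{q/k}\,(P^TP+\lambda^2I)$.*

*Proof.* Part (a) and the second claim of (b) follow from Chevet's inequality, the identity $\mathbb E\|PGQ\|_F^2=\|P\|_F^2\|Q\|_F^2$, and Gaussian concentration [15]. The first claim of (b) is from [7, 10]. For (c), apply (b) with both matrices equal to $P(P^TP+\lambda^2I)^{-1/2}$. □

In particular, $\|\Pi P\|_{(q)}\lesssim\|P\|_{(q)}$. Also, a two-sided sketch of size $C\rho\times C\rho$ determines $|A|$ to within a constant factor, and likewise $|B|$. By linearity we can rescale after the first pass, so we assume $|A|,|B|\le1$.

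Call an integer $N$ a *valid count for $M$ at $x$* if, for an absolute constant $K$,
$$N_M(x+K\epsilon)\le N\le N_M(x-K\epsilon).$$
It suffices to find a valid count for $A^TB$ at each multiple $x$ of $\epsilon$ in $[C_0\epsilon,1]$, where the large constant $C_0$ is chosen last. Indeed, let $\hat\sigma_i$ be the largest such $x$ whose count is at least $i$, or zero if there is none. Then $|\hat\sigma_i-\sigma_i|\lesssim\epsilon$.

Fix $x$, and let $y\in[x,2x)$ be a power of two. Our sketches depend only on $y$, so $O(\log(1/\epsilon))$ families of sketches serve all thresholds.

**Lemma 2.** *Let $\Pi,S,T$ be independent Gaussian sketches, where $\Pi$ has $k=\lceil\rho/\epsilon^2\rceil$ rows and $S,T$ have $\ell=\lceil\rho y/\epsilon^2\rceil$ rows. Put $\tilde A=\Pi AS^T$ and $\tilde B=\Pi BT^T$. It is likely that $|\tilde A|,|\tilde B|\lesssim1$ and that a valid count for $\tilde A^T\tilde B$ at $x$ is also valid for $A^TB$.*

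*Proof.* The norm bounds follow from Lemma 1(b). For $M=A^TB$ we have $\sum_i\sigma_i\le\|A\|_F\|B\|_F\le\rho$, so
$$\sum_i\frac{\sigma_i^2}{\sigma_i^2+x^2}\le\frac{\rho}{2x}.$$
By Lemma 1(c) with $q=\rho/x$, passing from $M$ to $SM$ multiplies each $\sigma_i^2+x^2$ by $1+O(\epsilon/x)$. The same argument applies to $T$. Inserting $\Pi^T\Pi$ changes the product by $O(\epsilon)$ in norm, which has the same effect. Hence a singular value above $x+K'\epsilon$ stays above $x+K\epsilon$, and one at most $x-K'\epsilon$ stays at most $x-K\epsilon$, for some $K'=O(K+1)$. □

A *noisy copy of $X$ at level $\delta\le1$* is the matrix $\hat X$ with
$$\mathrm{vec}\,\hat X=s^{-1}\Phi^T\Phi\,\mathrm{vec}\,X,$$
where $\Phi$ is a fresh standard Gaussian matrix with $s=\lceil\rho^2/\delta^2\rceil$ rows. Only the $s$ numbers $\Phi\,\mathrm{vec}\,X$ are stored.

**Lemma 3.** *Let $A,B\in\mathbb R^{k\times\ell}$, with $\rho\le\ell\le k$ and $|A|,|B|\lesssim1$. Let $\hat A,\hat B$ be independent noisy copies at level $\delta$. Put*
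$$E=\mathrm{dil}(\hat A^T\hat B-A^TB),\qquad F=\mathrm{diag}(A,B),\qquad\kappa=\delta\sqrt{k/\rho}.$$
*For fixed $P,Q$ with $\|P\|,\|Q\|\le1$, it is likely that*
$$\|P^TEQ\|\lesssim\delta\big(1+(\|FP\|+\kappa)|Q|+(\|FQ\|+\kappa)|P|\big),\tag{1}$$
$$|P^TEQ|\lesssim\delta\big(|P|+|Q|+\kappa|P|\,|Q|\big).\tag{2}$$

*Proof.* Write $\mathrm{vec}\,A=\|A\|_Fe$ with $e$ a unit vector, and let $g=\Phi e$. By rotation invariance,
$$\Phi^Tg=\|g\|^2e+\|g\|(I-ee^T)\,\mathrm{vec}\,G$$
for a standard Gaussian matrix $G$ independent of $g$. Thus $\hat A=(1+\xi)A+\tau G$, where
$$\tau=\frac{\|A\|_F\|g\|}s,\qquad \xi=\frac{\|g\|^2-\|g\|\langle e,\mathrm{vec}\,G\rangle}s-1.$$
It is likely that $\tau\lesssim\delta/\sqrt\rho$ and $|\xi|\lesssim\delta$. In the same way, $\hat B=(1+\xi')B+\tau'G'$.

Split $P$ and $Q$ into upper and lower halves. By symmetry it suffices to bound
$$P_1^T(\hat A^T\hat B-A^TB)Q_2=O(\delta)(AP_1)^TBQ_2+O(\tau')(AP_1)^TG'Q_2+O(\tau)P_1^TG^TBQ_2+\tau\tau'(GP_1)^TG'Q_2,$$
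where each $O(\cdot)$ is a scalar. The first term clearly obeys both bounds. The next two do by Lemma 1(a), because $|AP_1|,|BQ_2|\lesssim1$. For the last, Lemma 1(a) gives $\|GP_1\|\lesssim\sqrt k$ and $|GP_1|\lesssim\sqrt k\,|P|$. Condition on $G$ and apply it again. The resulting bounds are $\delta\kappa(|P|+|Q|)$ and $\delta\kappa|P|\,|Q|$. □

*Finite precision.* Round all Gaussian entries to accuracy $(nd\rho/\epsilon)^{-C}$, and abort in the negligible event that one is larger than $(nd\rho/\epsilon)^{C}$. Rounding changes the left sides of Lemma 1(b), (1) and (2) by an arbitrarily small inverse polynomial, relative to the norms of the fixed matrices. These inequalities and their consequences therefore survive. The algorithms below rely only on them and on independence. Each stored number then takes $O(\log(nd\rho/\epsilon))$ bits.

### 4.2 Proof of Theorem 1

By Lemma 2, we may take $A,B\in\mathbb R^{k\times\ell}$ with $|A|,|B|\lesssim1$. These reduced matrices are never stored; we store linear functions of them. Put $M=A^TB$, $H=\mathrm{dil}(M)$ and $F=\mathrm{diag}(A,B)$.

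**The sketch.** Store $\Psi F$, where $\Psi$ is a Gaussian sketch with $h=\lceil C\rho/\sqrt\epsilon\rceil$ rows. Also store three independent pairs of noisy copies at level $\delta=\epsilon^{5/4}$. They give estimates $H_j=H+E_j$ for $j=0,1,2$, with $\kappa\lesssim\epsilon^{1/4}$. This is $O(\rho^2/\epsilon^{5/2})$ numbers in all.

**The estimate.** Let $U$ and $V$ be orthonormal bases of the row space and the kernel of $\Psi F$. Form
$$D=U^TH_0U,\qquad L_0=V^TH_0V,\qquad\Gamma_j=V^TH_jU\quad(j=1,2).$$
Let $\gamma\ge\epsilon$ be a constant multiple of $\epsilon$, fixed below. Obtain $L$ from $L_0$ by moving all eigenvalues in $(x-\gamma,x+\gamma)$ to $x+\gamma$. With $R=(L-xI)^{-1}$, return
$$\hat N=n_+(L-xI)+n_+(\hat\Sigma),\qquad\hat\Sigma=D-xI-\mathrm{Sym}(\Gamma_1^TR\Gamma_2).$$

We show that $\hat N$ is valid. Lemma 1(c) with $\lambda=\epsilon^{1/4}$ gives $F^T\Psi^T\Psi F\succeq\frac12(F^TF-\sqrt\epsilon I)$. This and the dimensions of $U,V$ give
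$$\|FV\|\le\epsilon^{1/4},\qquad|U|\lesssim\epsilon^{-1/4},\qquad|V|\lesssim\sqrt x/\epsilon.\tag{3}$$
Moreover, (1) shows that for fixed $P,Q$ of norm at most one, each with at most $h$ columns,
$$\|P^TE_jQ\|\lesssim\epsilon.\tag{4}$$

**Step 1: the diagonal blocks.** Let $\Gamma=V^THU$. Let $H'$ be the matrix that equals $\begin{bmatrix}D&\Gamma^T\\\Gamma&L_0\end{bmatrix}$ in the basis $(U,V)$. Then
$$H'-H=UU^TE_0UU^T+\Xi,\qquad\Xi=VV^TE_0VV^T.$$
The first term has norm $O(\epsilon)$ by (4).

Let $\Theta$ be an orthonormal basis for the eigenvectors of $H$ with eigenvalue above $x/2$. It has $O(\rho/x)$ columns, so $|VV^T\Theta|\lesssim x^{-1/2}$. By (1) and (3),
$$\|\Xi\|\lesssim\epsilon^{5/4}\big(1+\epsilon^{1/4}\sqrt x/\epsilon\big)\lesssim\sqrt{\epsilon x},\qquad
\|\Theta^T\Xi\Theta\|\lesssim\epsilon^{5/4}\big(1+\epsilon^{1/4}x^{-1/2}\big)\lesssim\epsilon.$$
Split a vector $v$ into its part $v_1$ in the range of $\Theta$ and the orthogonal part $v_2$. Since $x\ge C_0\epsilon$,
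$$|v^T\Xi v|\le C\epsilon\|v_1\|^2+C\sqrt{\epsilon x}\,\big(2\|v_1\|\|v_2\|+\|v_2\|^2\big)\le C'\epsilon\|v_1\|^2+\tfrac x4\|v_2\|^2.$$
Hence $\pm(H'-H)\preceq K\epsilon I+\frac x4(I-\Theta\Theta^T)$. The right side commutes with $H$, and adding it cannot raise an eigenvalue from $x/2$ or less to $0.8x$. Therefore
$$N_M(z+K\epsilon)\le n_+(H'-zI)\le N_M(z-K\epsilon)\qquad\text{for all }z\ge0.8x.\tag{5}$$

By (5) and interlacing, $L_0$ has $O(\rho/x)$ eigenvalues above $0.8x$, and so does $L$. It follows that $\|\epsilon R\|_F^2\lesssim\rho/x+\ell\epsilon^2/x^2\lesssim\rho/x$. In particular,
$$\|\epsilon R\|\le1,\qquad|\epsilon R|\lesssim\epsilon^{-1/2}.\tag{6}$$

**Step 2: the Schur complement.** Put $\Sigma=D-xI-\Gamma^TR\Gamma$ and $\Delta_j=V^TE_jU$. Then
$$\Sigma-\hat\Sigma=\mathrm{Sym}\big(\Delta_1^TR\Gamma+\Gamma^TR\Delta_2+\Delta_1^TR\Delta_2\big).$$
The range of $R\Gamma$ has dimension at most $h$ and is independent of $E_1,E_2$. So (4) gives $|u^T\Delta_j^TR\Gamma u|\lesssim\epsilon\|u\|\|R\Gamma u\|$ for all $u$.

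For the last term, apply (2) with $P=\epsilon VR$ and $Q=U$. By (3) and (6),
$$|R\Delta_2|\lesssim\epsilon^{-1}\epsilon^{5/4}\big(\epsilon^{-1/2}+\epsilon^{-1/4}+\epsilon^{1/4}\epsilon^{-1/2}\epsilon^{-1/4}\big)\lesssim\epsilon^{-1/4}.$$
Now condition on $E_2$. For a small constant $c$, the matrix $Q=c\epsilon^{1/4}VR\Delta_2$ satisfies $|Q|\le1$ and $\|FQ\|\le\epsilon^{1/4}$. By (1), $\|U^TE_1Q\|\lesssim\epsilon^{5/4}$, that is, $\|\Delta_1^TR\Delta_2\|\lesssim\epsilon$. Altogether,
$$|u^T(\hat\Sigma-\Sigma)u|\le K'\epsilon\big(\|u\|^2+\|R\Gamma u\|^2\big)\qquad\text{for all }u.\tag{7}$$
The constant $K'$ does not depend on $\gamma$. Take $K'\ge1$ and set $\gamma=2K'\epsilon$.

**Step 3: counting.** Let $H''$ be $H'$ with $L_0$ replaced by $L$, so $\|H''-H'\|\le2\gamma$. For $w=(u,\,v-R\Gamma u)$ in the basis $(U,V)$,
$$w^T(H''-xI)w=u^T\Sigma u+v^T(L-xI)v,\qquad\|u\|^2+\|R\Gamma u\|^2\le2\|w\|^2+2\|v\|^2.$$
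Let $u$ and $v$ range over the positive eigenspaces of $\hat\Sigma$ and $L-xI$. The vectors $w$ form a space of dimension $\hat N$. On it, (7) gives
$$w^T(H''-xI)w\ge-\gamma(\|w\|^2+\|v\|^2)+\gamma\|v\|^2=-\gamma\|w\|^2.$$
The complementary eigenspaces similarly give a space of codimension $\hat N$ on which the form is at most $\gamma\|w\|^2$. Thus $H''$ has at least $\hat N$ eigenvalues that are $\ge x-\gamma$, and at most $\hat N$ that exceed $x+\gamma$. By (5), $\hat N$ is a valid count. □

### 4.3 Proof of Theorem 2

We define a communication game, show that it is hard, and embed it in a matrix product. Let $t$ and $1/\eta$ be large integers, let $\theta>0$ be a small constant, and put $m=t/\eta$ and $k=t/\eta^2$. Draw independently:

- standard Gaussian matrices $X\in\mathbb R^{k\times m}$, $G\in\mathbb R^{m\times m}$ and $G'\in\mathbb R^{t\times t}$;
- a matrix $P\in\mathbb R^{t\times k}$ with independent $N(0,1/k)$ entries;
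- a Haar orthogonal matrix $Z\in\mathbb R^{t\times t}$ and a uniform unit vector $u\in\mathbb R^t$.

For a hidden bit $b$, set
$$U=\frac{PX}{\sqrt m},\qquad W=U^TZU+\frac G{\theta\sqrt m},\qquad Y=\frac34\,b\,uu^TZ+\frac{G'}{\sqrt t}.$$
The sender sees $X$ and sends a message $\mu=\mu(X)$ that takes at most $2^s$ values, where
$$s=t^2\eta^{-5/2}=k\sqrt{mt}.$$
The receiver sees $(\mu,P,W,Y)$ and must guess $b$.

We use the Gaussian second-moment identity, as in [11]. Let $\nu$ be the standard Gaussian measure. If $f$ is the density, relative to $\nu$, of a standard Gaussian plus an independent signal $S$, and $S'$ is an independent copy of $S$, then
$$\int f^2\,d\nu=\mathbb E\exp\langle S,S'\rangle.\tag{8}$$

**Lemma 4.** *For small $\theta$ and large $t$, there is an event $\mathcal E$ of probability at least $1/2$, determined by $X$, $P$ and auxiliary independent randomness, with the following property. Given $\mathcal E$ and any values of $\mu,P,Z$, the density $f_Z$ of $\theta\sqrt m\,W$ satisfies $\int f_Z^2\,d\nu\le2e^{C\theta^2t^2}$, where $C$ is absolute.*

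*Proof.* Talagrand's inequality [14] states that a law with relative entropy $a$ with respect to $\nu$ can be coupled to $\nu$ with mean squared distance at most $2a$. Given a message of probability $p$, the law of $X$ has relative entropy $\ln(1/p)$. Couple separately for each message. This gives a standard Gaussian $X_0$, independent of $\mu$, such that $D=X-X_0$ satisfies $\mathbb E\|D\|_F^2\le2s$. The pair $(X,X_0)$ is independent of $P$.

With probability at least $0.95$, we have $\|D\|_F^2\lesssim s$ and $\|D\|\le\|X\|+\|X_0\|\le6\sqrt k$. For such $D$,
$$\mathbb E_P\|PDD^TP^T\|_F^2=\frac{t\|D\|_F^4+(t^2+t)\|DD^T\|_F^2}{k^2}\lesssim\frac{ts^2}{k^2}+\frac{t^2s}k\lesssim mt^2.$$
Hence the event
$$\mathcal E_0=\big\{\|PDD^TP^T\|_F^2\le Cmt^2,\ \ \|P\|\le2,\ \ \|PX\|,\|PX_0\|\le6\sqrt m\big\}$$
has probability at least $0.9$. Let $\mathcal E=\mathcal E_0\cap\{\Pr(\mathcal E_0\mid\mu,P)\ge1/2\}$. Markov's inequality gives $\Pr(\mathcal E)\ge0.7$.

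Condition on $\mathcal E,\mu,P$. The law of $X_0$ is now at most $2\nu$. Let primes denote an independent copy under this conditioning, and put $Q=UU'^T$. By (8),
$$\int f_Z^2\,d\nu=\mathbb E\exp\big(\theta^2m\,\mathrm{tr}(Z^TQZQ^T)\big)\le\mathbb E\exp\big(\theta^2m\|Q\|_F^2\big).$$
Since $XX'^T=X_0X'^T+DX_0'^T+DD'^T$, we have $m\|Q\|_F^2\le3(T_1+T_2+T_3)$, where
$$T_1=\frac{\|PX_0(PX')^T\|_F^2}m,\qquad T_2=\frac{\|PX_0'(PD)^T\|_F^2}m,\qquad T_3=\frac{\|PD(PD')^T\|_F^2}m.$$
By Cauchy–Schwarz, $T_3\le\|PDD^TP^T\|_F\|PD'D'^TP^T\|_F/m\le Ct^2$.

Given the primed copy, $T_1$ is a nonnegative quadratic form in $X_0$ of rank at most $t^2$ and norm $O(1)$. So $\mathbb Ee^{6\theta^2T_1}\le2e^{C\theta^2t^2}$ for small $\theta$. The same holds for $T_2$ with the copies exchanged. One more application of Cauchy–Schwarz finishes the proof. □

**Lemma 5.** *For a suitable absolute constant $\theta$ and all large $t$, the receiver cannot be correct with probability $0.99$ for both values of $b$.*

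*Proof.* Condition on $\mathcal E,\mu,P$, whose joint law does not depend on $b$. Let $\mathcal L$ be the likelihood ratio of $(W,Y)$ under $b=1$ against $b=0$. Let $Z'$ be a second, conditionally independent draw from the law of $Z$ given $W$. By (8), applied given $W$,
$$\mathbb E_{b=0}\mathcal L^2=\mathbb E\,\varphi(ZZ'^T),\qquad\varphi(Q)=\mathbb E_{u,u'}\exp\big(\tfrac9{16}t\,\langle u,u'\rangle\,u^TQu'\big).$$

For orthogonal $Q$ we always have $\varphi(Q)\le e^t$. We claim that $\varphi(Q)\le8$ when $\mathrm{tr}\,Q\le t/10$. Put $q=u^TQu$. Then
$$\langle u,u'\rangle\,u^TQu'\le\tfrac14\langle u+Q^Tu,u'\rangle^2=\tfrac12(1+q)\omega^2,$$
where, given $u$, the variable $\omega$ is distributed as a coordinate of a uniform unit vector. The even moments of $\sqrt t\,\omega$ are at most those of a standard Gaussian, so $\mathbb Ee^{15t\omega^2/32}\le4$. The expectation over $u'$ is therefore at most $4$ when $q\le2/3$, and at most $4e^{3t/32}$ always.

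Let $a_i\in[-1,1]$ be the eigenvalues of $\mathrm{Sym}(Q)$, and let $g_i$ be independent standard Gaussians. Concavity gives $\ln(\frac53-a)\ge\ln\frac43-a\ln2$ on $[-1,1]$. Hence
$$\Pr(q>2/3)\le\mathbb E\exp\Big(\tfrac12\sum_i(a_i-\tfrac23)g_i^2\Big)=\prod_i(\tfrac53-a_i)^{-1/2}\le e^{-t/10}.$$
Since $3/32<1/10$, the claim follows.

It remains to bound the probability that $\mathrm{tr}(ZZ'^T)>t/10$. Consider the reference law in which $\theta\sqrt m\,W\sim\nu$, the matrix $Z'$ is drawn from $W$ as before, and $Z$ is an independent Haar matrix. Under it, the probability is at most $e^{-ct^2}$ by concentration on the orthogonal group [12]. The true law has density $f_Z$ relative to this reference. By Lemma 4 and Cauchy–Schwarz, the true probability is at most $(2e^{C\theta^2t^2-ct^2})^{1/2}$. Fix $\theta$ with $C\theta^2\le c/2$. Then $\mathbb E_{b=0}\mathcal L^2\le9$ for large $t$.

Averaging over $\mu,P$ and applying Cauchy–Schwarz, we get
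$$\Pr_{b=1}(\text{guess }1\mid\mathcal E)\le3\Pr_{b=0}(\text{guess }1\mid\mathcal E)^{1/2}.$$
Error probabilities of at most $0.01$ would give $0.98\le3\sqrt{0.02}$, which is false. □

**Embedding the game.** We use the following fact [2]. For a standard Gaussian $t\times t$ matrix $G''$ and an independent unit vector $u$, the largest eigenvalue of $\mathrm{Sym}(G'')/\sqrt t+\lambda uu^T$ converges in probability as $t\to\infty$. The limit is $\sqrt2$ if $\lambda=0$, and $\lambda+1/(2\lambda)$ if $\lambda>1/\sqrt2$.

Thus $\lambda_{\max}(\mathrm{Sym}(YZ^T))$ tends to $\sqrt2$ if $b=0$, and to $17/12>\sqrt2$ if $b=1$. Let $\beta$ be the midpoint of these values, and put
$$J_0=\begin{bmatrix}-YY^T-(1+2\beta)I&Y\\Y^T&-I\end{bmatrix},\qquad J=J_0+\mathrm{dil}(Z),\qquad w=4/\theta.$$
Standard Gaussian norm bounds show that, with probability tending to one as $t\to\infty$, uniformly in small $\eta$,
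$$\|X\|\le3\sqrt k,\qquad\|P\|\le2,\qquad\|Y\|\le3,\qquad\|W\|\le w,$$
$$\|UU^T-I\|\lesssim\sqrt\eta,\qquad\|UWU^T-Z\|\lesssim w\sqrt\eta.\tag{9}$$
Block elimination makes $J$ congruent to $\mathrm{diag}(2\,\mathrm{Sym}(YZ^T)-2\beta I,\,-I)$. The eliminating matrix and its inverse have bounded norm when $\|Y\|\le3$. So for some constant $c_1>0$, with probability tending to one,
$$\lambda_{\max}(J)\le-c_1\ \text{ if }b=0,\qquad\lambda_{\max}(J)\ge c_1\ \text{ if }b=1.\tag{10}$$
Take $t=t_0\rho$, with the constant $t_0$ so large that Lemma 5 applies and all these bounds hold with probability $0.999$.

Write $\bar X=\mathrm{diag}(X,X)$, and define $\bar P,\bar U$ likewise. For a large constant $\alpha$, the sender forms $B$ and the receiver forms $A$:
$$B=\begin{bmatrix}\eta\bar X/\sqrt m\\\sqrt\eta\,I_{2m}\end{bmatrix},\qquad
A=\begin{bmatrix}\bar P^T(\alpha I+J_0)^{1/2}&0\\0&\sqrt\eta\,(wI+\mathrm{dil}(W))^{1/2}\end{bmatrix}.$$
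A player whose input violates one of the first four norm bounds uses the zero matrix. Both matrices have spectral norm $O(1)$ and squared Frobenius norm $O(t)$. When all the bounds hold,
$$\sigma_1(A^TB)^2=\eta^2\Big(w+\lambda_{\max}\big(\bar U^T(\alpha I+J_0)\bar U+\mathrm{dil}(W)\big)\Big).$$

By (9), $\bar U$ is within $O(\sqrt\eta)$ of a matrix with orthonormal rows. Complete those rows to an orthonormal basis. In that basis, up to an error of norm $O((\alpha+w)\sqrt\eta)$, the matrix inside $\lambda_{\max}$ has upper left block $\alpha I+J$, and its other blocks have norm at most $w$. Consequently
$$\sigma_1(A^TB)^2/\eta^2=w+\alpha+\lambda_{\max}(J)+O(w^2/\alpha)+O((\alpha+w)\sqrt\eta).$$
Choose $\alpha$ large, and then $\eta$ small, so that the two errors total at most $c_1/2$. By (10), $\sigma_1$ lies below $\eta\sqrt{w+\alpha}$ if $b=0$ and above it if $b=1$, with margin $\Omega(\eta)$.

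Pad $B$ with zero columns to the width of $A$. Add two rows and one column to both matrices. In the new column put a large constant, in the first new row for $A$ and in the second for $B$. This preserves $\sigma_1$, keeps $|A|,|B|=O(1)$, and makes both stable ranks at most $1+\rho/2\le\max\{\rho,2\}$, with room to spare. Scaling by a polynomial factor and rounding to integers preserves the relative margin and the stable-rank bound. Finally, pad with zeros to size $d\times n$.

Let $\eta=\Theta(\epsilon)$, with a sufficiently large constant ratio. The sender runs a constant number of copies of the streaming algorithm on $B$ and sends their states. The receiver continues on $A$ and compares the median estimate with the threshold. For each $b$, the error probability is at most $0.002$. Some fixed choice of the algorithm's random bits therefore has error at most $0.004$ for both values of $b$. By Lemma 5, the message needs more than $t^2\eta^{-5/2}=\Omega(\rho^2/\epsilon^{5/2})$ bits. □

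### 4.4 Proof of Theorem 3

Again use Lemma 2 to take $A,B\in\mathbb R^{k\times\ell}$ with $|A|,|B|\lesssim1$. Put $\lambda_j=2^{-j/2}$ and $q_j=2^j\rho$. Let $j_*$ be the first index with $\lambda_{j_*}^2\le cy$, for a small constant $c$. Since $y\ge C_0\epsilon$, we have $2^{j_*}\le1/\epsilon$.

**Step 1: removing the large directions.** We use a norm-constrained version of the sketched regression in [6]. For $0\le j\le j_*$, take independent Gaussian sketches $\Omega_j,\Psi_j$ with $Cq_j$ rows, and store $\Psi_jA$ in the first pass.

Lemma 1(c) gives $AA^T\preceq2A\Omega_j^T\Omega_jA^T+\lambda_j^2I$. So $A$ equals $[\sqrt2A\Omega_j^T,\ \lambda_jI]$ times a contraction. In particular, some $Y$ with $\|Y\|\le\sqrt2$ has $\|A-A\Omega_j^TY\|\le\lambda_j$.

Next apply Lemma 1(c) to $[A,\ A\Omega_j^T]$. For all $Y$ with $\|Y\|\le2$ simultaneously, the norms of $A-A\Omega_j^TY$ and $\Psi_j(A-A\Omega_j^TY)$ agree up to a constant factor and an additive $O(\lambda_j)$. After the first pass, choose a finite-precision $Y_j$ that minimizes the second norm over $\|Y\|\le2$ to within $\lambda_j$. Then $A_j=A(I-\Omega_j^TY_j)$ satisfies
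$$\|A_j\|\lesssim\lambda_j,\qquad\|A_j\|_F\lesssim\sqrt\rho,\qquad\text{and hence}\qquad\|A_j\|_{(q_j)}\lesssim\lambda_j.$$
Define $B_j$ likewise, and set $A_{-1}=A$ and $B_{-1}=B$. Then
$$A^TB=\sum_{j=0}^{j_*}\Big[(A_{j-1}-A_j)^TB_{j-1}+A_j^T(B_{j-1}-B_j)\Big]+A_{j_*}^TB_{j_*}.$$

**Step 2: computing the sum.** Insert $\Pi_j^T\Pi_j$ into both products of the $j$th bracket, where $\Pi_j$ is a Gaussian sketch with $\lceil(j_*+1)^2\rho2^{-j}/\epsilon^2\rceil$ rows. By Lemma 1(b), the resulting sum $M^\circ$ differs from the original sum by $O(\epsilon)$ in norm. Its rank is $O(\rho/x)$.

We can compute $M^\circ$ in factored form. In the first pass, store $\Pi_jA\Omega_i^T$ for $i\in\{j-1,j\}$ with $i\ge0$. In the second, store $(\Pi_jA\Omega_i^T)^T\Pi_jB$. Do the same with the roles of $A$ and $B$ exchanged. The remaining factors are known after the first pass. Each stored matrix has $\tilde O(\rho^2/\epsilon^2)$ entries.

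**Step 3: the remainder.** Let $\Pi_*$ be a Gaussian sketch with $\ell$ rows, and put
$$L=\mathrm{dil}\big((\Pi_*A_{j_*})^T\Pi_*B_{j_*}\big).$$
By Lemma 1(b), $\mathrm{dil}(M^\circ)+L$ is within $O(\epsilon)$ of $\mathrm{dil}(A^TB)$. Both factors in $L$ have norm $O(\lambda_{j_*})$, so $\|L\|\le x/10$ for small $c$.

In the second pass, store $p=\lceil\log_2(1/\epsilon)\rceil$ independent pairs of noisy copies of these factors, at level $c'\epsilon$ for a small constant $c'$. They give estimates $L_a=L+E_a$ for $1\le a\le p$. Here (1) reads
$$\|P^TE_aQ\|\lesssim c'\epsilon\big(1+\sqrt x\,(|P|+|Q|)\big).$$
Thus $\|E_a\|\le x/10$. Also, $\|P^TE_aQ\|\lesssim\epsilon$ for fixed $P,Q$ of norm at most one with $O(\rho/x)$ columns.

Write $\mathrm{dil}(M^\circ)=\Theta\Lambda\Theta^T$, where $\Theta$ has $O(\rho/x)$ orthonormal columns. For $z\in[x/2,3x/2]$, put $T(z)=\Theta^T(zI-L)^{-1}\Theta\succ0$. Congruence by $(zI-L)^{-1/2}$ shows that
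$$n_+\big(\mathrm{dil}(M^\circ)+L-zI\big)=n_+\big(T(z)^{1/2}\Lambda T(z)^{1/2}-I\big)=n_+\big(\Lambda-T(z)^{-1}\big).\tag{11}$$
We estimate $T(x)$ by
$$\hat T=\mathrm{Sym}\sum_{i=0}^px^{-i-1}\,\Theta^TL_1\cdots L_i\Theta.$$
To bound the error, expand
$$L_1\cdots L_i-L^i=\sum_{a=1}^iL_1\cdots L_{a-1}E_aL^{i-a}.$$
Each $E_a$ is independent of the factors around it. Between $\Theta^T$ and $\Theta$, each term therefore has norm $O(\epsilon(x/5)^{i-1})$. Summing, and adding the tail of the geometric series, gives $\|\hat T-T(x)\|\lesssim\epsilon/x^2$.

Since $-T'(z)\succeq(2x)^{-2}I$, it follows that $T(x+K\epsilon)\preceq\hat T\preceq T(x-K\epsilon)$ for a constant $K$. By (11), $n_+(\Lambda-\hat T^{-1})$ is a valid count. □
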